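# Riemannian Neural Optimal Transport with Logarithmically Many Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian Neural Optimal Transport (RNOT) represents a transport potential on a compact $p$-dimensional manifold as the $c$-transform of a neural network composed with a feature map. Micheli, Cao, Monod and Bhatt showed that polynomially many parameters in $1/\varepsilon$ give accuracy $\varepsilon$, provided the dual potential has more than $p$ derivatives. We remove the smoothness assumption and reduce the parameter count to $O(p\log(1/\varepsilon))$, plus a constant depending on the manifold. The networks are unchanged. The feature map receives one extra coordinate, which depends neither on the measures nor on $\varepsilon$. Logarithmic growth is optimal for sufficiently differentiable features. Without the extra coordinate, we determine the exact worst-case rates for semialgebraic embeddings. Map error $\delta$ then costs $\Theta(\delta^{-p/2})$ parameters in general, and $\Theta(\delta^{-p/(2r-2)})$ for well-conditioned potentials of smoothness $r$.

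## 1 Introduction

An optimal transport (OT) map turns samples of one distribution into samples of another at least cost. On a compact Riemannian manifold with squared-distance cost, this map is determined by a $c$-concave potential (McCann, 2001). Cohen et al. (2021) model the potential as a minimum over finitely many sites. Rezende and Racanière (2021) and Micheli et al. (2026a) instead take the $c$-transform of a neural network. The latter call this model RNOT and prove that it escapes the curse of dimensionality (CoD), in the sense that the exponent of $1/\varepsilon$ in the network size stays bounded as the dimension $p$ grows.

That guarantee assumes smoothness $r\in p\mathbb N+1$ of the dual potential, whereas OT potentials need not be differentiable. Its proof approximates the dual potential uniformly and then applies the $c$-transform. Any proof of this kind needs at least order $\varepsilon^{-p/(2r)}$ parameters, whatever fixed feature map is used (Remark 5.4).

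Uniform approximation is more than the $c$-transform requires. It is enough for the network to stay below the dual potential and nearly touch it on a fine net. The location of the net can then carry information.

**The main result** of this paper exploits this freedom. After one fixed coordinate is appended to a Whitney or landmark embedding, *every* OT potential and map is approximated by an RNOT model of logarithmic size. We prove a matching lower bound, and we find the optimal rates for the unmodified features. The table lists the orders of the network size.

| Result | Smoothness | Features | Potential error $\varepsilon$ | Map error $\delta$ |
|---|---|---|---|---|
| Micheli et al. (2026a) | $r\in p\mathbb N+1$ | Whitney | $\varepsilon^{-4p/(3r)}$ | $\delta^{-8p/(3r)}$, pointwise |
| Theorem 4.2(b) | $r>2$ | Whitney or landmark | $\varepsilon^{-p/(2r)}$ | $\delta^{-p/(2r-2)}$, pointwise |
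| Theorem 4.2(a) | none | Whitney or landmark | $\varepsilon^{-p/4}$ | $\delta^{-p/2}$, pointwise and $L^2$ |
| **Theorem 5.1, Corollary 5.2** | **none** | one extra coordinate | $\log(1/\varepsilon)$ | $\log(1/\delta)$, pointwise and $L^2$ |

As in the earlier work, size means the number of real parameters. Section 6 discusses what this measure leaves out.

## 2 Background

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $p\ge1$, with distance $d$, diameter $D$ and volume measure $\mathrm{vol}$. Constants $C,c_0>0$ may change from line to line. They may depend on the manifold, the feature map, the activation and any stated smoothness bounds, but never on the accuracy. For $r=m+\alpha$ with $m\in\mathbb N_0$ and $\alpha\in(0,1]$, we write $\mathcal H^r=C^{m,\alpha}$.

### 2.1 Background on Transport Potentials

Put $c(x,y)=\frac12d(x,y)^2$ and $\psi^c(x)=\min_y\{c(x,y)-\psi(y)\}$. This transform is $1$-Lipschitz for the uniform norm. We call $(\phi_\star,\psi_\star)$ a *conjugate pair* if $\phi_\star=\psi_\star^c$ and $\psi_\star=\phi_\star^c$. The following facts are due to McCann (2001) and Cordero-Erausquin et al. (2001).

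Every $c$-transform is $D$-Lipschitz and semiconcave, with constants depending only on $\mathcal M$ (and on the chart, in coordinates). There is a constant $K$ such that, whenever $\exp_xw=y$ and $|w|=d(x,y)$,
$$c(\exp_xu,y)\le c(x,y)-\langle w,u\rangle+K|u|^2\qquad\text{for all }u\in T_x\mathcal M.\tag{1}$$
If $\psi^c$ is differentiable at $x$, the minimizer $y$ is unique, and $-\nabla\psi^c(x)$ is the initial velocity of a minimizing geodesic from $x$ to $y$. For $\mu\ll\mathrm{vol}$ and arbitrary $\nu$, the OT map is $T_\star(x)=\exp_x(-\nabla\phi_\star(x))$ for some conjugate pair. A statement about all conjugate pairs therefore covers all such transport problems.

Set $F(x,y)=c(x,y)-\phi_\star(x)-\psi_\star(y)\ge0$. The *condition number* $\kappa(x)\in[1,\infty]$ is the least number with
$$d(y,T_\star(x))^2\le\kappa(x)F(x,y)\qquad\text{for all }y.$$
We put $\kappa(x)=\infty$ if no finite number works or if $\phi_\star$ is not differentiable at $x$.

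### 2.2 Background on Feature Maps and RNOT Models

Fix a continuous, non-affine, piecewise-linear activation $\sigma$ with finitely many breakpoints. As in Micheli et al. (2026a), a network is a feedforward graph with skip connections allowed. Its size $W$ counts weights and biases, so its depth is at most $W+1$.

Given a feature map $\varphi:\mathcal M\to\mathbb R^n$, an *RNOT model of size $W$* consists of a network $g$ of size at most $W$ and the objects
$$\hat\psi=g\circ\varphi,\qquad\hat\phi=\hat\psi^c,\qquad\hat T(x)\in\operatorname*{arg\,min}_y\{c(x,y)-\hat\psi(y)\}.$$
Our statements hold for every choice of minimizers.

**Definition 2.1 (Regular Feature Maps).** A feature map is *regular* if it is Lipschitz and injective, and near every point some $p$ of its coordinates form a smooth chart.

By compactness, regular maps are bi-Lipschitz. Smooth embeddings are regular, including the Whitney embedding into $\mathbb R^{2p}$ used in the theory of Micheli et al.

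The landmark map $x\mapsto(d(x,x_i))_i$ used in their experiments is also regular once the landmarks form a fine enough net. It is injective by Gromov (1983). Moreover, each point sees $p$ landmarks in nearly orthogonal directions at about half the injectivity radius, and the distances to these form a chart.

### 2.3 Background on Approximation Rates

The optimal uniform error of size-$W$ networks on the unit ball of $\mathcal H^r([0,1]^p)$ has order $W^{-2r/p}$ (Yarotsky and Zhevnerchuk, 2020; see also Siegel, 2023; Nagler, 2026). Inserting this rate into the argument of Micheli et al. would give size $\varepsilon^{-p/(2r)}$ for potentials and $\delta^{-p/r}$ for maps. For a general potential, viewed as a Lipschitz function, it would give $\varepsilon^{-p/2}$. Thus the potential rate in Theorem 4.2(b) is the expected one, and our other upper bounds improve on these benchmarks.

## 3 Why Algebraic Features Do Not Escape the CoD

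We begin with a barrier. It applies when the set $\varphi(\mathcal M)$ is semialgebraic, and it places no condition on the metric. Examples are the standard embeddings of spheres, tori and rotation groups, and landmark features on flat tori.

**Theorem 3.1 (CoD Barrier for Semialgebraic Features).** *Let $\varphi$ be regular with semialgebraic image, and let $r\ge2$. For every $W$ there is a smooth conjugate pair, with $\|\psi_\star\|_{\mathcal H^r}\le1$, $\kappa\le4$ and $T_\star$ a diffeomorphism, such that every RNOT model of size $W$ satisfies*
$$\|\hat\phi-\phi_\star\|_\infty\ge c_0W^{-2r/p},\qquad\int d(\hat T,T_\star)\,\mathrm{dvol}\ge c_0W^{-2(r-1)/p}.$$

The proof is in Appendix B.2. For these features, a dimension-free exponent on Hölder classes therefore requires smoothness proportional to $p$.

## 4 Optimal Rates for Unmodified Features

**Stability without regularity.** Our networks will be far from $\psi_\star$ at most points, so we need stability estimates that do not assume $\hat\psi\approx\psi_\star$.

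**Proposition 4.1 (Stability of RNOT Maps).** *Let $(\phi_\star,\psi_\star)$ be a conjugate pair and let $\hat\psi$ be continuous. The following hold with $C$ depending only on $\mathcal M$.*

*(a) $\mathrm{vol}\{\kappa>t\}\le C/t$ for all $t>0$.*

*(b) If $\|\hat\phi-\phi_\star\|_\infty\le\varepsilon$, then $|\hat\psi-\psi_\star|\le\varepsilon$ at every point $\hat T(x)$, and*
$$d(\hat T(x),T_\star(x))^2\le2\kappa(x)\varepsilon,\qquad\int d(\hat T,T_\star)^2\,\mathrm{dvol}\le C\varepsilon.$$

*(c) If $\hat\psi\le s+\eta$ and $\hat\phi\le s^c+\eta$, where $\mathrm{Lip}(s-\psi_\star)\le\delta$, then $d(\hat T(x),T_\star(x))\le\kappa(x)\delta+\sqrt{2\kappa(x)\eta}$.*

The proof is in Appendix B.1. Part (a) quantifies the point-dependent constant left unspecified in the stability theorem of Micheli et al.

**Attaining the barrier.** The rates of Theorem 3.1 are achieved by every regular feature map, with no logarithmic loss.

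**Theorem 4.2 (Rates for Regular Features).** *Let $\varphi$ be regular, let $(\phi_\star,\psi_\star)$ be a conjugate pair, and let $W\ge1$.*

*(a) There is an RNOT model of size $W$ with*
$$\|\hat\phi-\phi_\star\|_\infty\le CW^{-4/p},\qquad\Big(\int d(\hat T,T_\star)^2\,\mathrm{dvol}\Big)^{1/2}\le CW^{-2/p}.$$

*(b) If $r>2$ and $\|\psi_\star\|_{\mathcal H^r}\le B$, there is an RNOT model of size $W$ with*
$$\|\hat\phi-\phi_\star\|_\infty\le CW^{-2r/p},\qquad d(\hat T(x),T_\star(x))\le C\kappa(x)W^{-2(r-1)/p}$$
*at every $x$ where $\kappa(x)<\infty$, hence almost everywhere.*

The proof is in Appendix B.4. For semialgebraic features, Theorem 3.1 shows that (a) is sharp and that (b) is sharp already among pairs with bounded $\kappa$.

## 5 One Extra Feature Breaks the CoD for All Potentials

We now state the main result, pass from potentials to maps, and show that the order is optimal.

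**Step 1: Potentials.**

**Theorem 5.1 (Logarithmic Complexity of RNOT Potentials).** *Let $\varphi:\mathcal M\to\mathbb R^n$ be regular and let $k\ge1$ be an integer. There is a function $v\in C^k(\mathcal M)$, of arbitrarily small $C^k$ norm, such that the feature map $\varphi_\star=(\varphi,v)$ has the following property. For every conjugate pair and every $\varepsilon\in(0,1)$ there is an RNOT model with $\|\hat\phi-\phi_\star\|_\infty\le\varepsilon$ and*
$$W\le C_\sigma(n+k^2)\log(1/\varepsilon)+C_0.$$
*Here $C_\sigma$ depends only on $\sigma$, and $C_0$ is independent of the pair and of $\varepsilon$. Moreover:*

*(i) For every $\gamma>0$, the same $v$ allows size $O(\varepsilon^{-\gamma})$ at a depth independent of $\varepsilon$.*

*(ii) Given any function $\omega$ with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$, one can instead take $v\in C^\infty(\mathcal M)$, with size $O(\omega(\varepsilon)\log(1/\varepsilon))$.*

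The proof is in Appendix B.5. For a Whitney embedding $n=2p$, so the coefficient of $\log(1/\varepsilon)$ is linear in the dimension.

The function $v$ stores a finite dictionary of potentials at each scale. Each entry is written on its own slightly shifted copy of a grid. The network penalizes all points off one copy and decodes $v$ on that copy. The minimization in the $c$-transform then finds the relevant grid point.

**Step 2: Maps.** Applying Proposition 4.1(b) with $\varepsilon=\delta^2/C$ gives the following.

**Corollary 5.2 (Logarithmic Complexity of RNOT Maps).** *Let $\varphi_\star$ be as in Theorem 5.1, let $\mu\ll\mathrm{vol}$, and let $\nu$ be arbitrary. For every $\delta\in(0,1)$ there is an RNOT model of size $2C_\sigma(n+k^2)\log(1/\delta)+C_0'$, with $C_0'$ independent of $\mu,\nu,\delta$, such that*
$$d(\hat T(x),T_\star(x))\le\sqrt{\kappa(x)}\,\delta\quad\text{for $\mu$-a.e. }x,\qquad\int d(\hat T,T_\star)^2\,\mathrm{dvol}\le\delta^2.$$

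In particular, the root-mean-square error under $\mu$ is $O(\delta)$ when $\mu$ has bounded density.

**Step 3: Optimality.**

**Theorem 5.3 (Logarithmic Size Is Necessary).** *Let $\varphi:\mathcal M\to\mathbb R^n$ be continuous, and of class $C^{2n+2}$ on some nonempty open set. There is a smooth conjugate pair such that, for all $W\ge1$, every RNOT model of size $W$ satisfies*
$$\|\hat\phi-\phi_\star\|_\infty\ge e^{-CW},\qquad\int d(\hat T,T_\star)\,\mathrm{dvol}\ge e^{-CW}.$$

The proof is in Appendix B.6. For $k\ge2n+4$, the worst-case complexity for the feature map of Theorem 5.1 is thus exactly $\Theta(\log(1/\varepsilon))$.

**Remark 5.4 (The $c$-Transform Is Essential).** Networks of size $W$ have VC dimension $O(W^2)$ (Goldberg and Jerrum, 1995), and composition with a fixed feature map cannot increase it. Uniformly approximating the sign patterns (3) below therefore requires $W\gtrsim\varepsilon^{-p/(2r)}$, as in Yarotsky (2017). No fixed feature map, including $\varphi_\star$, makes $\psi_\star$ itself cheap to approximate uniformly.

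## 6 Discussion and Limitations

The parameter complexity of RNOT depends strongly on the feature map. Without smoothness, it is $\Theta(\varepsilon^{-p/4})$ for regular semialgebraic features, and it drops to $\Theta(\log(1/\varepsilon))$ when one suitable, arbitrarily small coordinate is added.

These are statements about representation. The function $v$ contains very large dictionaries, the inner minimization is highly nonconvex, and we do not control the dependence of $C_0$ on the manifold.

Our weights are also very large, and at logarithmic size this is unavoidable. If the weights are bounded by $B\ge2$, then $\hat\phi$ is a $(CBW)^{CW}$-Lipschitz function of them. Covering the potentials (3) with $r=2$ then forces $W^2\log(BW/\varepsilon)\gtrsim\varepsilon^{-p/2}$. The CoD thus persists in the number of bits, and we make no claim about training.

We leave open whether the factor $\omega$ is needed for $C^\infty$ features, and whether Theorem 3.1 extends to landmark features on spheres.

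## Appendix A. Related Work

**Neural OT on manifolds.** The model and the question come from Micheli et al. (2026a). The entropic sequel (Micheli et al., 2026b) proves qualitative recovery at fixed regularization. Bounds on gradients in terms of potentials, such as the integral estimate in Proposition 4.1(b), are a known tool in OT stability (Delalande and Mérigot, 2023; Kitagawa et al., 2025).

**Network approximation.** Schmidt-Hieber (2019) obtains intrinsic-dimension rates on manifolds. Yang et al. (2023) and Zhou and Shi (2025) approximate derivatives as well. These works concern the network output, with no subsequent minimization. We use the sawtooth networks of Telgarsky (2016), the bit extraction of Bartlett et al. (1998), and Yarotsky's device of a small dictionary of local patterns, as presented by Daubechies et al. (2022).

**Dictionaries inside a fixed function.** Maiorov and Pinkus (1999) store a dense family of functions in a specially designed activation. This is the closest precedent for Theorem 5.1. Their networks read the dictionary by shifting the argument of the activation. Here the activation is piecewise linear and the network sees $v$ only at its input point, so the shift has to be performed by the $c$-transform. Mao and Xu (2026) discuss the gap between parameter counts and bit counts.

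**Convex and semialgebraic geometry.** Lemma B.4 is a functional form of the economical covering by Macbeath regions (Bárány and Larman, 1988). Arya et al. (2017) used such coverings for space-optimal data structures. Our lower bound follows the counting method of Goldberg and Jerrum (1995). Nguyen and Nguyen (2026) also count connected sign cells after eliminating optimization variables.

## Appendix B. Proofs

### B.1 Proof of Proposition 4.1

**Part (a).** Use finitely many charts defined on $B(0,4)\subset\mathbb R^p$ whose unit balls cover $\mathcal M$. In each chart, $G=C|\xi|^2-\phi_\star$ is convex and uniformly Lipschitz, so the positive measure $\Delta G$ has bounded mass on $B(0,3)$. For $|\xi|<1$ put
$$\Theta(\xi)=\sup_{0<s<2}s^{-p}\Delta G(B(\xi,s)).$$
The Hardy–Littlewood inequality gives $|\{\Theta>t\}|\le C/t$.

Let $G$ be differentiable at $\xi$, with tangent affine function $\ell$. The mean of $G-\ell$ over the sphere of radius $s$ about $\xi$ is a constant times $\int_0^st^{1-p}\Delta G(B(\xi,t))\,dt$, hence at most $C\Theta s^2$. Since $G-\ell$ is nonnegative and subharmonic, its value at distance $s<1$ from $\xi$ is at most $2^p$ times its mean over $B(\xi,2s)$. This is again at most $C\Theta s^2$. So at the corresponding point $x$,
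$$\phi_\star(\exp_xu)\ge\phi_\star(x)+\langle\nabla\phi_\star(x),u\rangle-C(1+\Theta)|u|^2.$$
This holds first for $|u|\le c_0$, and then for all $u$ because $\phi_\star$ is $D$-Lipschitz.

For $y$ and $w$ as in (1), we also have
$$\phi_\star(\exp_xu)\le c(\exp_xu,y)-\psi_\star(y)\le\phi_\star(x)+F(x,y)-\langle w,u\rangle+K|u|^2.$$
Subtracting and optimizing over $u$ gives $|w+\nabla\phi_\star(x)|^2\le C(1+\Theta)F(x,y)$. The maps $\exp_x$ are uniformly Lipschitz on balls of radius $D$, so $\kappa\le C(1+\Theta)$.

**Part (b).** We have $\hat\psi\le\hat\phi^c\le\psi_\star+\varepsilon$. At $\hat y=\hat T(x)$,
$$\hat\psi(\hat y)=c(x,\hat y)-\hat\phi(x)\ge\psi_\star(\hat y)+F(x,\hat y)-\varepsilon.$$
Hence $F(x,\hat y)\le2\varepsilon$ and $|\hat\psi-\psi_\star|(\hat y)\le\varepsilon$.

The distributional Laplacian of a $c$-transform is at most $C\,\mathrm{vol}$ and has total mass zero, so its total variation is bounded. Integration by parts gives $\int|\nabla(\hat\phi-\phi_\star)|^2\,\mathrm{dvol}\le C\varepsilon$. Applying $\exp_x$ yields the integral bound.

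**Part (c).** With $y_\star=T_\star(x)$,
$$c(x,\hat y)-s(\hat y)\le\hat\phi(x)+\eta\le c(x,y_\star)-s(y_\star)+2\eta.$$
Thus $F(x,\hat y)\le\delta t+2\eta$, where $t=d(\hat y,y_\star)$. Solving $t^2\le\kappa(x)(\delta t+2\eta)$ proves the claim. ∎

### B.2 Proof of Theorem 3.1

We first record a quantitative form of a standard fact (cf. Villani, 2009, Theorem 13.5).

**Lemma B.1 (Small Potentials).** *If $\psi_\star$ is smooth and small enough in $C^2$, then $(\psi_\star^c,\psi_\star)$ is a smooth conjugate pair with $\kappa\le4$. Its map $T_\star$ is the inverse of the diffeomorphism $S(y)=\exp_y(-\nabla\psi_\star(y))$. Every RNOT model satisfies*
$$|\nabla\hat\phi-\nabla\phi_\star|\le C\,d(\hat T,T_\star)\quad\text{a.e.}\tag{2}$$

*Proof.* The map $S$ is $C^1$-close to the identity, hence a diffeomorphism. Fix $r_0$ so that all balls $B(x,r_0)$ are geodesically convex and $\mathrm{Hess}\,c(x,\cdot)\ge\frac34$ on them.

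For $x=S(y_0)$, the function $f=c(x,\cdot)-\psi_\star$ has a critical point at $y_0$ and Hessian at least $\frac12$ on $B(x,r_0)$. So $f(y)-f(y_0)\ge\frac14d(y,y_0)^2$ on this ball. Outside the ball the same inequality follows from $f(y)-f(y_0)\ge\frac12d(x,y)^2-C\|\psi_\star\|_{C^1}$. Thus $y_0$ is the unique minimizer, $\psi_\star^{cc}(y_0)=\psi_\star(y_0)$, and $\kappa\le4$.

If $\hat T(x)$ is within half the injectivity radius of $x$, then (2) follows from the Lipschitz bound on $\log_x$. Otherwise $d(\hat T(x),T_\star(x))\ge c_0$, while both gradients are bounded by $D$. ∎

**Step 1: Hard instances.** Identify part of $\mathcal M$ with $[0,1]^p$ by a smooth chart. Divide this cube into $N=h^{-p}$ cubes $a_i+h[0,1]^p$. Fix $\beta\in C_c^\infty((0,1)^p)$ equal to $1$ on an open ball $B$ and to $0$ on a translate $B+u\subset(0,1)^p$. For $\zeta\in\{\pm1\}^N$ set
$$\psi_\zeta(\xi)=\gamma h^r\sum_i\zeta_i\,\beta\big((\xi-a_i)/h\big).\tag{3}$$
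For a small fixed $\gamma$, these functions have $\mathcal H^r$ norm at most $1$ and satisfy Lemma B.1. Write $\phi_\zeta$ and $T_\zeta$ for their potentials and maps.

For $\tau\in B$, put $x_i=a_i+h\tau$ and $x_i'=x_i+hu$. These are critical points of $\psi_\zeta$, so $T_\zeta$ fixes them and
$$\phi_\zeta(x_i')-\phi_\zeta(x_i)=\gamma h^r\zeta_i.$$

Let $\theta>0$ be a small constant. Suppose that for each $\zeta$ some model of size $W$ satisfies
$$\|\hat\phi-\phi_\zeta\|_\infty\le\theta h^r\qquad\text{or}\qquad\int d(\hat T,T_\zeta)\,\mathrm{dvol}\le\theta h^{r-1}.\tag{4}$$

**Step 2: Reading the signs without using the cost.** Let $\Lambda$ be a bi-Lipschitz constant of $\varphi$, and define $\rho$ by $\Lambda^4\rho^2=\gamma h^r/2$. Put
$$M(x)=\max\{g(z):z\in\varphi(\mathcal M),\ |z-\varphi(x)|\le\Lambda\rho\}.$$
The admissible points include $\overline B(x,\rho)$ and lie in $\overline B(x,\Lambda^2\rho)$. Also $\hat\psi(y)\le c(x,y)-\hat\phi(x)$, with equality at $\hat T(x)$. Hence
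$$d(\hat T(x),x)\le\rho\quad\Longrightarrow\quad0\le M(x)+\hat\phi(x)\le\gamma h^r/4.$$

Write $E=\hat\phi-\phi_\zeta$. Call $i$ *good* if $\hat T$ moves both $x_i$ and $x_i'$ by at most $\rho$, and $|E(x_i')-E(x_i)|\le\gamma h^r/2$. For good $i$, the sign of $M(x_i)-M(x_i')$ is $\zeta_i$.

In the first case of (4), every index is good by Proposition 4.1(b). In the second case, average over $i$ and $\tau\in B$. The mean displacement of $x_i$ and $x_i'$ is at most $C\theta h^{r-1}\le C\theta\rho$, because $r\ge2$. By (2), the mean of $|E(x_i')-E(x_i)|$ is at most $Ch\int|\nabla E|\le C\theta h^r$. For small $\theta$, Markov's inequality bounds the expected fraction of bad indices by $1/8$.

Averaging also over $\zeta$, we find one $\tau$ for which at least half of the vectors $\zeta$ have at most $N/4$ bad indices. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. So networks of size $W$ produce at least $\frac12e^{N/8}$ different truth vectors
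$$\big(M(x_i)>M(x_i')\big)_{i\le N}.\tag{5}$$

**Step 3: Counting truth vectors.** There are at most $(CW)^{CW}$ architectures. Fix one. For each assignment of linear pieces of $\sigma$ to the units, all preactivations are polynomials of degree at most $W+1$ in the weights and the input.

The $i$th statement in (5) says that some admissible $z$ satisfies $g(z)>g(z')$ for all admissible $z'$. It has $2n$ quantified variables. Together, the statements involve $s\le C^W+CN$ polynomials of degree $\Delta\le CW$.

We use two facts from Basu et al. (2006, Chapters 5, 7 and 11).

- Cylindrical projection of $2n$ variables produces at most $(s\Delta)^{C_n}$ polynomials in the remaining variables, of degree at most $(2\Delta)^{C_n}$, where $C_n$ depends only on $n$. The quantified statements have constant truth values on each connected set where these polynomials have constant signs.
- The sign conditions of $s'$ polynomials of degree $\Delta'$ in at most $W$ variables have at most $(Cs'\Delta')^W$ connected components in total.

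It follows that $N/8-\log2\le CW(W+\log N)$. This is false for $h^{-1}=\lceil(C_1W^2)^{1/p}\rceil$ with $C_1$ large. For this $h$, some $\zeta$ admits no model satisfying either inequality in (4). ∎

### B.3 Tools for the Upper Bounds

**Networks.** It suffices to construct ReLU networks. On bounded inputs they convert exactly into $\sigma$-networks, with the same depth and a constant factor in size (Yarotsky, 2017, Proposition 1). Absolute values, binary maxima and Boolean gates cost $O(1)$ weights. We use two further modules.

*Sawtooth.* On $[0,1]$, the $q$-fold iterate of the tent map $2\,\mathrm{dist}(x,\mathbb Z)$ equals $2\,\mathrm{dist}(2^{q-1}x,\mathbb Z)$. Hence $\mathrm{dist}(x,\mathbb Z)$ on $[-2^q,2^q]$ costs $O(q)$ weights. Grouping the iterates gives an alternative of depth $O(\ell)$ and size $O(\ell2^{q/\ell})$.

*Bit extraction.* If $x\in[0,1)\cap2^{-q}\mathbb Z$, its first binary digit is
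$$b=\big(2^q(x-\tfrac12)+1\big)_+-\big(2^q(x-\tfrac12)\big)_+.$$
Repeating with $2x-b$ extracts all $q$ digits with $O(q)$ weights.

**Normalization and atlas.** Adding a constant to $\psi_\star$ only changes the output bias, so we assume $\|\psi_\star\|_\infty\le D^2$. An affine rescaling, absorbed in the weights, gives $\varphi(\mathcal M)\subset(0,1)^n$.

By regularity, there are finitely many open dyadic boxes $Q_\alpha\Subset Q_\alpha'\subset(0,1)^n$ and $p$-element index sets $I_\alpha$ with two properties:

- the sets $V_\alpha=\varphi^{-1}(Q_\alpha)$ cover $\mathcal M$;
- $\pi_\alpha=(\varphi_i)_{i\in I_\alpha}$ is a smooth chart on a neighbourhood of the closure of $U_\alpha=\varphi^{-1}(Q_\alpha')$.

Let $\Lambda$ be a common bi-Lipschitz constant of the maps $\pi_\alpha|_{U_\alpha}$.

**Lemma B.2 (Touching on a Net Suffices).** *Let $s$ be Lipschitz and let $\eta>0$. Let $(A_i,P_i)$ be finitely many pairs of continuous functions on $\mathcal M$ with $P_i\ge0$. Suppose that $|A_i-s|\le\eta$ on $Z_i=\{P_i=0\}$ and that $\bigcup_iZ_i$ is $\rho$-dense. Then, for large $\lambda$, the function $\hat\psi=\max_i(A_i-\lambda P_i)$ satisfies*
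$$\hat\psi\le s+2\eta,\qquad\|\hat\psi^c-s^c\|_\infty\le2\eta+(D+\mathrm{Lip}\,s)\rho.$$

*Proof.* On the compact set $\{A_i\ge s+2\eta\}$, the function $P_i$ is bounded away from zero. So $\hat\psi\le s+2\eta$ for large $\lambda$, and hence $\hat\psi^c\ge s^c-2\eta$.

Given $x$, choose $z\in\bigcup_iZ_i$ within $\rho$ of a minimizer for $s^c(x)$. Then
$$\hat\psi^c(x)\le c(x,z)-s(z)+\eta\le s^c(x)+(D+\mathrm{Lip}\,s)\rho+\eta.\qquad∎$$

In particular, a subnetwork $A_i$ only has to work correctly on $Z_i$.

### B.4 Proof of Theorem 4.2

*Proof strategy.* We encode $\psi_\star$ in $O(h^{-p})$ bits so that a value can be recovered by a few table lookups, given a short certificate. A network of size $O(h^{-p/2})$ performs the lookups. The $c$-transform supplies the certificate through the low-order digits of a feature.

Let $h$ be a small power of two and put $q=\lceil2r\log_2(1/h)\rceil$, with $r=2$ in case (a). "Polylogarithmic" refers to $1/h$.

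A *lookup circuit* is a Boolean circuit of polylogarithmic size with $O(1)$ additional table gates. Such a gate returns the word at a given address of a fixed table. Words have polylogarithmic length, and each table has $O(h^{-p})$ bits.

**Lemma B.3 (Simulating Lookups).** *On Boolean inputs, a lookup circuit is computed by a network of size $O(h^{-p/2})$.*

*Proof.* Split a table into $O(h^{-p/2})$ blocks, each with $O(h^{-p/2})$ bits and the same power-of-two number of words. Regard each block as a binary fraction. A piecewise-linear interpolant with $O(h^{-p/2})$ knots maps the integer formed by the high address bits to this fraction. Bit extraction recovers the block. A multiplexer of linear size then selects the word from the low address bits. ∎

**Lemma B.4 (Economical Covering).** *Let $G-|\xi|^2$ be convex on $\mathbb R^p$, with $G$ Lipschitz on $[-1,2]^p$. For $\eta\in(0,1)$ put*
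$$S(\xi)=\{u:G(\xi+u)+G(\xi-u)-2G(\xi)\le\eta\}.$$
*Then $[0,1]^p$ is covered by at most $C\eta^{-p/2}$ sets $\xi_j+\frac1{3p}S(\xi_j)$ with $\xi_j\in[0,1]^p$. The constant depends only on $p$ and the Lipschitz bound.*

*Proof.* Each $S(\xi)$ is a symmetric convex body inside the unit ball. Put $\lambda=1/(3p)$ and $S_j=S(\xi_j)$. Choose points $\xi_j\in[0,1]^p$ successively, each outside $\bigcup_{i<j}(\xi_i+\lambda S_i)$. It suffices to bound the length $m$ of any such sequence.

**Step 1: Primal volumes.** If $\ell$ is an affine function supporting $G$ at $\xi$, then
$$0\le G-\ell\le\eta\quad\text{on }\xi+S(\xi).\tag{6}$$
Let $\xi'\in\xi+\frac12S(\xi)$. By (6), the second difference at $\xi'$ is at most $2\eta$ for $u\in\frac12S(\xi)$. Convexity gives $\frac14S(\xi)\subset S(\xi')$. If $\xi'\in\xi+\frac18S(\xi)$, we can exchange the two points and obtain $S(\xi')\subset4S(\xi)$ as well.

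Suppose $\xi_i+\frac\lambda{17}S_i$ meets $\xi_j+\frac\lambda{17}S_j$ with $i<j$. Comparing both bodies with the one at a common point gives $S_j\subset16S_i$. Then $\xi_j\in\xi_i+\lambda S_i$, a contradiction. These sets are therefore disjoint, and $\sum_j|S_j|\le C$.

**Step 2: Dual volumes.** Let $\partial_\eta G(\xi_j)$ be the $\eta$-subdifferential. It lies in a fixed ball, and its support function is
$$u\mapsto\inf_{t>0}\frac{G(\xi_j+tu)-G(\xi_j)+\eta}t$$
(Rockafellar, 1970, §23).

Let $u\in\partial S_j$. After subtracting a supporting affine function, one of the values $G(\xi_j\pm u)$ is at least $\eta/2$. Considering $t\le1$ and $t\ge1$ separately shows that the values of the support function at $u$ and $-u$ sum to at least $\eta/2$. So the difference body of $\partial_\eta G(\xi_j)$ contains $\frac\eta2S_j^\circ$, where $S_j^\circ$ is the polar body.

A convex body $Y$ with centroid $0$ satisfies $Y-Y\subset(p+1)Y$. Hence $\partial_\eta G(\xi_j)$ contains a set $x_j+2a\eta S_j^\circ$, with $a=1/(4p+4)$. Put $X_j=x_j+a\eta S_j^\circ$. For $x\in X_j$, the function $G_x=G-\langle x,\cdot\rangle$ satisfies
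$$G_x(\xi_j+u)\ge G_x(\xi_j)+a\eta\|u\|_{S_j}-\eta\qquad\text{for all }u,$$
where $\|\cdot\|_{S_j}$ is the norm with unit ball $S_j$. Thus the convex body $\Sigma_x=\{G_x\le\min G_x+\eta\}$ contains $\xi_j$, and $\Sigma_x-\Sigma_x\subset(4/a)S_j$.

Fix $x$. In the norm with unit ball $\Sigma_x-\Sigma_x$, the points $\xi_j$ with $x\in X_j$ have mutual distances between $\lambda a/4$ and $1$. There are at most $C$ such points, so $\sum_j|X_j|\le C$.

**Step 3: Conclusion.** John's theorem gives $|S_j||S_j^\circ|\ge c_0$. By Cauchy–Schwarz,
$$c_0m\eta^{p/2}\le\sum_j\sqrt{|S_j||X_j|}\le C.\qquad∎$$

**Lemma B.5 (Local Encoding).** *Let $f$ have compact support in $(0,1)^p$, and consider inputs $\xi\in2^{-q}\mathbb Z^p\cap[0,1)^p$. Constants below depend on the stated regularity bounds for $f$.*

*(a) Suppose $f$ is Lipschitz and semiconcave. Some lookup circuit takes $\xi$ and a certificate of $O(\log(1/h))$ bits, accepts at least one certificate for each $\xi$, and outputs $f(\xi)+O(h^2)$ whenever it accepts.*

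*(b) Suppose $f\in\mathcal H^r$ with $r>2$. Some lookup circuit exactly evaluates a function $s$ with $\|s-f\|_\infty\le Ch^r$ and $\mathrm{Lip}(s-f)\le Ch^{r-1}$. The support of $s$ lies within $O(h\log(1/h))$ of that of $f$.*

*Proof.* Let $R$ be a power of two with $R^p$ comparable to a small constant times $\log(1/h)$, and put $H=Rh$. The constant is chosen so that the dictionaries below, of cardinality $2^{CR^p}$, have at most $h^{-1/2}$ entries. They therefore fit in a table. So do $O(H^{-p})$ records of $O(\log(1/h))$ bits each.

**Part (a).** Choose an integer $C_1$ so that $G=C_1|\xi|^2-f$ satisfies Lemma B.4, and apply that lemma with $\eta=H^2$. By John's theorem there are matrices $\mathsf M_j$ with
$$3\mathsf M_j[-1,1]^p\subset S_j\subset3p\,\mathsf M_j[-1,1]^p.$$
The $O(H^{-p})$ sets $\xi_j+\mathsf M_j[-1,1]^p$ cover the unit cube. Since $S_j$ contains a ball of radius $c_0\eta$, we have $\|\mathsf M_j^{-1}\|\le Ch^{-2}$.

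Let $\ell_j$ support $G$ at $\xi_j$. By (6), the convex function
$$G_j(u)=H^{-2}(G-\ell_j)(\xi_j+\mathsf M_ju)$$
takes values in $[0,1]$ on $[-3,3]^p$. It is therefore $1$-Lipschitz on $[-2,2]^p$. Bounded Lipschitz convex functions on a cube have uniform $t$-entropy $O(t^{-p/2})$ (Bronshtein, 1976). So a dictionary of $2^{CR^p}$ functions approximates every $G_j$ within $R^{-2}$.

One table stores each dictionary entry on a grid of mesh $R^{-2}$, to precision $R^{-2}$. A second table stores $\xi_j$, $\mathsf M_j^{-1}$ and $\ell_j$ to precision $h^4$, together with the dictionary index of $G_j$.

The certificate is the index $j$, and invalid indices are rejected. The circuit computes $u=\mathsf M_j^{-1}(\xi-\xi_j)$ up to $O(h^2)$ and accepts if the result lies in $[-\frac32,\frac32]^p$. It then reads $G_j(u)$ up to $O(R^{-2})$ and recovers $f(\xi)$ up to $O(H^2R^{-2})=O(h^2)$.

**Part (b).** For $a\in H\mathbb Z^p$, let $f_a$ be the Taylor polynomial of $f$ at $a$ of degree $\lceil r\rceil-1$. The remainders $H^{-r}(f-f_a)(a+H\,\cdot)$ lie in a fixed ball of $\mathcal H^r([-1,1]^p)$.

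Balls of $\mathcal H^r$ have uniform $t$-entropy $O(t^{-p/r})$ (Kolmogorov and Tikhomirov, 1959). Apply this to the functions with $t=R^{-r}$ and to their first derivatives with $t=R^{1-r}$, and intersect the covers. This splits the ball into $2^{CR^p}$ classes. Within a class, functions differ by $O(R^{-r})$ and gradients by $O(R^{1-r})$.

For each class, choose a representative and take its multilinear interpolant on a dyadic grid of mesh comparable to $R^{-r}$. Store $H^r$ times the nodal values, to precision $2^{-q}$. For each node $a$ of the unit cube, store its class and the coefficients of $f_a$ to the same precision.

These data define a function $s_a$ on $a+H[-1,1]^p$ with $|s_a-f|\le Ch^r$ and $\mathrm{Lip}(s_a-f)\le Ch^{r-1}$. If this cube misses the support of $f$, we take $s_a=0$.

Put $s=\sum_aw_as_a$, where the $w_a$ are the multilinear hat functions of the grid $H\mathbb Z^p$. They sum to one, have bounded overlap and are $C/H$-Lipschitz, which gives the stated bounds. Evaluating $s(\xi)$ takes $O(1)$ lookups and exact arithmetic on $O(\log(1/h))$-bit dyadic numbers. ∎

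*Proof of Theorem 4.2.*

**Step 1: A global circuit.** Let $(\chi_\alpha)$ be a smooth partition of unity subordinate to $(V_\alpha)$. Apply Lemma B.5 to $f_\alpha=(\chi_\alpha\psi_\star)\circ\pi_\alpha^{-1}$, extended by zero.

In case (a), these functions are uniformly Lipschitz and semiconcave by the product rule, because $\chi_\alpha\ge0$. We put $s_\alpha=f_\alpha$ and $\eta=Ch^2$. In case (b), we take $s_\alpha$ from the lemma and put $\eta=Ch^{2r}$. In both cases $s_\alpha$ is supported in a fixed compact subset of $\pi_\alpha(V_\alpha)$.

Let $s=\sum_\alpha s_\alpha\circ\pi_\alpha$, with each term extended by zero outside $V_\alpha$. Then $s=\psi_\star$ in case (a). In case (b),
$$\|s-\psi_\star\|_\infty\le Ch^r,\qquad\mathrm{Lip}(s-\psi_\star)\le Ch^{r-1}.$$

The global circuit takes $z\in2^{-q}\mathbb Z^n\cap[0,1)^n$ and, in case (a), one certificate per chart. For each $\alpha$ with $z\in Q_\alpha$, it runs the local circuit at $(z_i)_{i\in I_\alpha}$. It accepts if all these circuits accept, and it outputs their sum. Each $z$ has an accepted input.

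Suppose $\|z-\varphi(y)\|_\infty\le2^{-q}$. If $z\in Q_\alpha$, then $y\in U_\alpha$. If $z\notin Q_\alpha$, the $\alpha$th term of $s(y)$ vanishes. Hence every accepted output is within $\eta$ of $s(y)$.

**Step 2: Supplying the input.** Let $b=O(\log(1/h))$ be the total input length and put $J=q+b+q_0$, with $q_0$ a large constant. For each $i\le n$, extract $J$ binary digits of $\varphi_i(y)$ and feed the last $b$ of them to the network of Lemma B.3.

Let $A_i$ be the resulting value, $\mathrm{acc}_i$ the acceptance bit, and $z^{(i)}$ the point encoded in the input. Set
$$P_i=\mathrm{dist}(2^J\varphi_i,\mathbb Z)+|1-\mathrm{acc}_i|+\big(\|\varphi-z^{(i)}\|_\infty-2^{-q}\big)_+.$$
Where $P_i=0$, the extracted digits are exact and Step 1 gives $|A_i-s|\le\eta$.

To check density, fix $y_0$. Choose $z$ within $2^{-q-1}$ of $\varphi(y_0)$ and an accepted input for $z$. Along a minimizing geodesic of length $c_02^{-q}$ from $y_0$, we have $\|\varphi-z\|_\infty\le2^{-q}$. Since $\varphi$ is bi-Lipschitz and $q_0$ is large, some $\varphi_i$ varies by at least $2^{b-J}$ along this geodesic. It therefore meets a multiple of $2^{-J}$ whose last $b$ digits are the chosen input. At that point $P_i=0$.

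**Step 3: Conclusion.** Lemma B.2 gives a model of size $O(h^{-p/2})$ with $\hat\psi\le s+2\eta$ and $\|\hat\phi-s^c\|_\infty\le C\eta$. Take $h\asymp W^{-2/p}$. Proposition 4.1(b) finishes case (a), and Proposition 4.1(c) finishes case (b). For bounded $W$, a constant network suffices after enlarging $C$. ∎

### B.5 Proof of Theorem 5.1

*Proof strategy.* We construct $v=\sum_{j\ge j_0}v_j$, where stage $j$ serves accuracy about $2^{-j}$. To keep $v$ differentiable, the stored values must have tiny amplitude, so they would be hidden by the earlier stages. We therefore first round the Taylor coefficients of the earlier stages to a lattice. The network can then remove them one at a time by reduction modulo $1$.

Fix $\chi\in C_c^\infty(B(0,1))$ with $\chi=1$ near $0$. An *atom* of order $k$, centre $z$ and radius $\varrho\le1$ is a function
$$y\mapsto(Q\chi)\big((\pi_\alpha(y)-\pi_\alpha(z))/\varrho\big)$$
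with compact support in $U_\alpha$, extended by zero. Here $Q$ is a polynomial in the first variable, of degree at most $k$, with coefficients in $[-1,1]$. In every chart of the atlas, the derivatives of an atom up to order $k$ are bounded by $B_k\varrho^{-k}$, where $B_k$ depends only on $k$, $\chi$ and the atlas.

Let $(k_j)$ be a nondecreasing sequence of positive integers with $B_{k_j}\le2^j$ for $j\ge j_0$, where $j_0$ is large. For the main assertion, take $k_j\equiv k$. At stage $j$ we write
$$k=k_j,\qquad h=2^{-j},\qquad\rho=h^3,\qquad\eta=\rho^{k+1}.$$

**Step 1: Separated grids.** Put $E_\alpha=\varphi^{-1}(\overline{Q_\alpha})$, a compact subset of $U_\alpha$. Given a shift $\tau_{j,\alpha}\in[0,h)^p$, the *base points* of stage $j$ and chart $\alpha$ are the points $b\in U_\alpha$ with
$$\pi_\alpha(b)\in\tau_{j,\alpha}+h\mathbb Z^p,\qquad\mathrm{dist}\big(\pi_\alpha(b),\pi_\alpha(E_\alpha)\big)\le h.$$
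Write $b[t]=\pi_\alpha^{-1}(\pi_\alpha(b)+te_1)$. The *tail* of $b$ consists of $b$ and all points $b[2^{-l}]$ with $2^{-l}\le\rho$.

We choose the shifts one at a time, in order of increasing $j$, so that each new base point is at distance at least $3\Lambda\rho$ from the tails belonging to earlier choices. To see that this is possible, note that there are at most $Ch^{-p}$ such tails. Each is covered by $3j+1$ balls of radius $\Lambda\rho$. The forbidden shifts therefore have measure at most
$$Cjh^{-p}\rho^p=Cjh^{2p}<h^p.$$

All atoms of stage $j$ will be supported within $\Lambda\rho$ of a base point of that stage and centred on its tail. These neighbourhoods are pairwise disjoint, and they miss all tails of earlier stages. At most two atoms of a given stage will have any one point in their support.

**Step 2: Rounding the jets.** Let $v_{<j}$ be the sum of the earlier stages, a smooth function, and let $b$ be a base point of stage $j$. An earlier atom whose support contains $b$ has its centre at distance at least $3\Lambda\rho$ from $b$, so its radius is at least $\rho$. Hence the Taylor coefficients of $t\mapsto v_{<j}(b[t])$ at $0$, up to order $k$, are at most $2jB_k\rho^{-k}$ in absolute value.

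Add $\eta$ times an atom of centre $b$ and radius $\rho$ that rounds these coefficients to $\eta\mathbb Z$. This is possible because the coefficient of $t^i$ must change by at most $\eta$, which requires a coefficient of $Q$ of size at most $\rho^i$. The resulting function $\tilde v$ satisfies
$$\tilde v(b[t])=\eta\sum_{i=0}^km_i(b)t^i+O(t^{k+1}),\qquad m_i(b)\in\mathbb Z,\quad|m_i(b)|\le2^{12jk}.\tag{7}$$
The last bound follows from $2jB_k\rho^{-k}/\eta\le2^{6jk+5j}$.

**Step 3: Writing the dictionary.** By Arzelà–Ascoli, the set
$$\{\psi:\mathrm{Lip}\,\psi\le D,\ \|\psi\|_\infty\le D^2\}$$
contains a finite uniform $h$-net $\psi_1,\dots,\psi_N$. Choose distinct powers of two $t_1,\dots,t_N$ so small that each $t=t_l$ satisfies
$$t\le\rho/2,\qquad t\,(2^{12jk}+1)\le\tfrac14,$$
and the remainder in (7) is at most $\eta t^k/2$ at every base point of the stage.

For each $b$ and $l$, add $\eta t_l^k$ times an atom of centre $b[t_l]$ and radius $t_l/4$, with $Q$ constant. These atoms have disjoint supports. We can choose the constants, of size at most $3/4$, so that
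$$v(b[t_l])=\eta\sum_{i=0}^km_i(b)t_l^i+\eta t_l^k\,\frac{\psi_l(b[t_l])}{4D^2}.\tag{8}$$
This completes stage $j$. Later stages vanish on these tails, so (8) holds for the final function $v$.

Each term added at stage $j$ has derivatives up to order $k_j$ bounded by
$$B_k\,\eta\,\max(\rho^{-k},4^k)=B_k\rho\le4^{-j}.$$
If $k_j\equiv k$, the series for $v$ therefore converges in $C^k$, with norm $O(4^{-j_0})$. If $k_j\to\infty$, it converges in $C^\infty$.

**Step 4: Decoding.** Given $\psi_\star$, choose $l$ with $\|\psi_l-\psi_\star\|_\infty\le h$, and put $t=t_l$. The function
$$\mathrm{rem}(x)=\mathrm{dist}(x+\tfrac14,\mathbb Z)-\tfrac14$$
satisfies $\mathrm{rem}(m+u)=u$ for $m\in\mathbb Z$ and $|u|\le\frac14$. Implement it on $|x|\le2^{12jk+1}$ by a sawtooth network, and define
$$x_0=v/\eta,\qquad x_{i+1}=\mathrm{rem}(x_i)/t\quad(0\le i<k),\qquad A=4D^2\,\mathrm{rem}(x_k).$$

We claim that $A(b[t])=\psi_l(b[t])$ for every base point $b$ of stage $j$. Put
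$$X_k=m_k(b)+\frac{\psi_l(b[t])}{4D^2},\qquad X_i=m_i(b)+tX_{i+1}\quad(i<k).$$
Downward induction gives $|X_i|\le2^{12jk}+\frac14$ and $|tX_{i+1}|\le\frac14$. By (8), $x_0=X_0$ at $b[t]$. Upward induction then gives $x_i=X_i$ for all $i$, which proves the claim. Computing $A$ costs $O(k^2j)$ weights, with an absolute constant.

**Step 5: Selecting the grid.** The map
$$\Gamma(x)=\big(\mathrm{dist}(x,\mathbb Z),\ \mathrm{dist}(x-\tfrac14,\mathbb Z)\big)$$
is injective on $\mathbb R/\mathbb Z$. Compute $\Gamma(\varphi_i/h)$ once for each $i\le n$. This costs $O(nj)$ weights, again with an absolute constant. Indexing chart coordinates by $I_\alpha$, set
$$P_\alpha=\mathrm{dist}_{\ell^1}\big(\varphi,\overline{Q_\alpha}\big)+\sum_{i\in I_\alpha}\Big\|\Gamma(\varphi_i/h)-\Gamma\big((\tau_{j,\alpha}+te_1)_i/h\big)\Big\|_1.$$
The number of further weights needed for all the $P_\alpha$ does not depend on $j$.

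The zero set of $P_\alpha$ consists of the points $y\in E_\alpha$ with $\pi_\alpha(y)\in\tau_{j,\alpha}+te_1+h\mathbb Z^p$. Each such point equals $b[t]$ for a base point $b$, so $A=\psi_l$ there. Since the $V_\alpha$ form an open cover, the Lebesgue number lemma shows that the union of these zero sets is $Ch$-dense.

**Step 6: Conclusion.** Apply Lemma B.2 with $s=\psi_l$ and tolerance $h$. For large $\lambda$, the function $\hat\psi=\max_\alpha(A-\lambda P_\alpha)$ satisfies
$$\|\hat\psi^c-\phi_\star\|_\infty\le\|\hat\psi^c-\psi_l^c\|_\infty+h\le C2^{-j}.$$
Its size is at most $C_\sigma(n+k_j^2)j+C$. Taking the least $j\ge j_0$ with $C2^{-j}\le\varepsilon$ proves the main assertion.

For (i), use the depth-$O(\ell)$ sawtooth networks with $\ell\ge Ck/\gamma$. For (ii), let $k_j\to\infty$ slowly enough that $B_{k_j}\le2^j$ and, for large $j$, $k_j^2\le\omega(\varepsilon)$ for every $\varepsilon$ served by stage $j$. ∎

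### B.6 Proof of Theorem 5.3

**Step 1: A finite-dimensional space.** Work in a coordinate ball on which $\varphi$ is $C^{2n+2}$. Let $\mathcal V_0$ be the span of $1,\varphi_1,\dots,\varphi_n$, and let $\mathcal V$ be the span of $\mathcal V_0$ and the monomials $\xi_1,\dots,\xi_1^{n+1}$.

Shrink the ball until the dimension $m\le2n+2$ of the restriction of $\mathcal V$ is minimal, and restrict both spaces to it. Then no nonzero element of $\mathcal V$ vanishes on an open subset. Fix a norm on $\mathcal V$ and a basis $\mathbf f=(f_1,\dots,f_m)$.

Let $R_i(\xi)\subset\mathbb R^m$ be the span of the derivatives of $\mathbf f$ at $\xi$ of order at most $i$. By lower semicontinuity of rank, the dimensions of $R_0,\dots,R_m$ are constant on a smaller ball. They lie between $1$ and $m$, so $R_i=R_{i+1}$ for some $i<m$.

Near a point $\xi_0$ of this ball, choose a frame of $R_i$ among the derivatives of $\mathbf f$. Its derivatives lie in its own span. By uniqueness for linear differential equations, a functional annihilating $R_i(\xi_0)$ annihilates $R_i(\xi)$, and hence $\mathbf f(\xi)$, for all nearby $\xi$. Such a functional must be zero. Therefore every nonzero $f\in\mathcal V$ has a nonzero derivative of order less than $m$ at $\xi_0$.

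**Step 2: A sublevel estimate.** By compactness of the unit sphere of $\mathcal V$, there is a ball $B$ centred at $\xi_0$ with the following property. For each $f\in\mathcal V$, there are a unit direction $e$ and an order $i<m$ with $|\partial_e^if|\ge c_0\|f\|$ on $B$.

If $|u^{(i)}|\ge1$ on an interval and $i\ge1$, then $|\{|u|\le t\}|\le C_it^{1/i}$ (see Carbery et al., 1999). Applying this on lines parallel to $e$ gives
$$\big|\{\xi\in B:|f(\xi)|\le t\|f\|\}\big|\le Ct^{1/m}\qquad(f\ne0,\ 0<t\le1).\tag{9}$$
The case $i=0$ is immediate.

**Step 3: Counting affine pieces.** The $n+2$ functions $1,\xi_1,\dots,\xi_1^{n+1}$ are independent, so one of them is not in $\mathcal V_0$. Choose a smooth $\psi_\star$ that satisfies Lemma B.1 and agrees on $B$ with a nonzero multiple of this monomial. Viewing $\psi_\star|_B$ as an element of $\mathcal V$, we have $\|\psi_\star-a\|\ge c_0$ for all $a\in\mathcal V_0$.

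A network of size $W$ has at most $C^W$ activation patterns. So there is a set $\mathcal A\subset\mathcal V_0$ of at most $C^W$ functions such that, at each point of $B$, $\hat\psi$ agrees with some member of $\mathcal A$.

Suppose $\|\hat\phi-\phi_\star\|_\infty\le\varepsilon$ with $\varepsilon$ small. For $y\in\frac12B$, put $\hat y=\hat T(T_\star^{-1}(y))$. Proposition 4.1(b) gives $d(y,\hat y)\le\sqrt{8\varepsilon}$ and $|\psi_\star(\hat y)-a(\hat y)|\le\varepsilon$ for some $a\in\mathcal A$. The function $f=\psi_\star-a$ is $C\|f\|$-Lipschitz on $B$, so
$$|f(y)|\le C\sqrt\varepsilon\,\|f\|.$$
Thus $\frac12B$ is covered by $C^W$ sets of the form (9), and $c_0\le C^W\varepsilon^{1/(2m)}$. This gives $\varepsilon\ge e^{-CW}$.

**Step 4: Maps.** Suppose $\int d(\hat T,T_\star)\,\mathrm{dvol}\le\delta\le1$. By (2) and the Poincaré inequality, $\hat\phi-\phi_\star$ is within $C\delta$ of a constant in $L^1$. Since it is $2D$-Lipschitz, it is within $C\delta^{1/(p+1)}$ of that constant uniformly. Absorb the constant in the output bias and apply Step 3 to obtain $\delta\ge e^{-CW}$. ∎
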